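# Degeneracy of the Nearest Correlation Matrix with One Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest one factor correlation matrix to a symmetric $n\times n$ matrix $A$ is found by minimizing a quartic polynomial $f$ over a box. Borsdorf, Higham, and Raydan showed that the Hessian of $f$ is positive definite at an exact fit with at least three nonzero loadings. We investigate what remains true when the fit is inexact. At any interior local minimizer with at least two nonzero loadings we prove that the Hessian has nullity $O(\sqrt n)$, and we show that this order is attained. For every $n\ge16896$ we then construct a positive definite correlation matrix whose global minimizer is unique up to sign and interior, and near which $f$ has the normal form $\text{const}+t^d+\|y\|^2$ with $d\ge2^{-17}n^2$. For these matrices, perturbations of size $\epsilon$ can move the solution by a multiple of $\epsilon^{1/(d-1)}$. From an open set of starting vectors, the spectral projected gradient, alternating directions, and principal factors methods converge with error at least a multiple of $j^{-2/(d-2)}$ after $j$ iterations.

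**Key words.** correlation matrix, factor structure, degenerate minimizer, Łojasiewicz exponent, spherical design, spectral projected gradient method

**AMS subject classifications.** 65F30, 90C30

## 1. Introduction

One factor models are a standard way to describe the dependence among many assets or test scores with few parameters. They lead to correlation matrices
$$C(x)=\operatorname{diag}(1-x_i^2)+xx^T,\qquad |x_i|\le1,\quad i=1:n,$$
where $x$ is the vector of loadings. To fit such a model to a symmetric matrix $A$ with unit diagonal one solves
$$\min\{\,f(x)=\|A-C(x)\|_F^2:\ |x_i|\le1,\ i=1:n\,\}.\tag{1.1}$$

Borsdorf, Higham, and Raydan [3, Thm. 3.6] proved that $\nabla^2f(\bar x)$ is positive definite if $f(\bar x)=0$ and $\bar x$ has at least three nonzero entries. They observed that this persists when the residual is sufficiently small. They also compared several algorithms and recommended the spectral projected gradient method [2], for which they state r-linear convergence [3, sect. 5]. Empirical matrices can have large residuals, so we ask how far these conclusions extend.

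Degeneracy can be measured by the number of flat directions, that is, the nullity of the Hessian, or by how flat a direction is. We say that a local minimizer $\bar x$ has *order* $d$, with $d$ even, if there are analytic local coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ centered at $\bar x$ in which
$$f=f(\bar x)+t^d+\|y\|^2.\tag{1.2}$$
Order 2 means that the Hessian is positive definite. At a minimizer of order $d$, the smallest exponent $\vartheta$ in the Łojasiewicz inequality $\|\nabla f\|\ge c(f-f(\bar x))^\vartheta$ is $1-1/d$. A polynomial of degree $D$ in $n$ variables with an isolated zero at the origin is locally at least $c\|x\|^{(D-1)^n+1}$ in modulus [8], so $d\le3^n+1$.

The singularities of factor models at exact fits are studied by Drton et al. [4]. In the one factor parametrization they occur only when at most two loadings are nonzero. Tunçel, Vavasis, and Xu [12] encode arbitrary polynomial systems in exact low rank plus diagonal decompositions, but the rank grows with the system. Łojasiewicz exponents for several matrix factorization problems are computed by Josz and Ouyang [9], and Espig and Khachatryan [5] give an example of sublinear convergence in rank one approximation of tensors. We know of no earlier result showing that the order in (1.1) is unbounded, and no earlier sublinear bound on the nullity.

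Section 2 gives a $4\times4$ example of order 4. In section 3 we prove the $O(\sqrt n)$ bound on the nullity at interior local minimizers with at least two nonzero entries. In section 4 we construct a matrix attaining this order and show that its perturbations produce every small quartic polynomial in the flat directions. Section 5 uses this freedom to obtain global minimizers of order at least $2^{-17}n^2$ for large $n$. Consequences for sensitivity and numerical methods are derived in section 6, and section 7 contains conclusions.

We write $\|\cdot\|$ for the 2-norm, $e$ for the vector of ones, $x\circ x$ for the vector with entries $x_i^2$, and $\widehat A=A-I$. With
$$N(x)=\sum_{i\ne j}x_i^2x_j^2=\|x\|^4-\sum_ix_i^4,\qquad F_M(x)=N(x)-2x^TMx,$$
we have $f=\|\widehat A\|_F^2+F_{\widehat A}$ and, as in [3, Lem. 3.5],
$$\begin{aligned}\nabla F_M(x)&=4\big(\|x\|^2I-M-\operatorname{diag}(x_i^2)\big)x,\\ \nabla^2F_M(x)&=4\big(2xx^T+\|x\|^2I-M-3\operatorname{diag}(x_i^2)\big).\end{aligned}\tag{1.3}$$

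We will use the *splitting lemma*, or Morse lemma with parameters [1]. Let $G(\xi,y)$ be analytic near the origin, with $\nabla_yG(0)=0$ and $\nabla_y^2G(0)$ positive definite. For any sufficiently small closed ball $Y$ about $0$ and all $\xi$ near $0$, the function $G(\xi,\cdot)$ has a unique minimizer $y(\xi)$ in $Y$, and $y(\xi)$ is analytic. The *reduced function* $\psi(\xi)=G(\xi,y(\xi))$ satisfies $\nabla\psi(\xi)=\nabla_\xi G(\xi,y(\xi))$. Moreover, $G=\psi(\xi)+\|\tilde y\|^2$ after an analytic change of the variable $y$ that depends on $\xi$.

## 2. A small example

Degeneracy already occurs for two groups of two variables. Consider the positive definite matrix
$$A=\begin{bmatrix}1&1/2&1/8&1/8\\1/2&1&1/8&1/8\\1/8&1/8&1&1/2\\1/8&1/8&1/2&1\end{bmatrix}.\tag{2.1}$$

**Lemma 2.1.** *For the matrix (2.1) the global minimizers of $f$ are $\pm e/2$, and they have order 4.*

*Proof.* Put $x=\frac12[a+u,\ a-u,\ b+v,\ b-v]^T$. Expansion gives
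$$8f=3+(a^2+b^2-u^2-v^2-2)^2+2(ab-1)^2+6b^2u^2+6a^2v^2+2u^2v^2.$$
Thus $8f\ge3$, with equality only for $u=v=0$ and $a=b=\pm1$. Near these points the Hessian in $(u,v)$ is positive definite and the minimum over $(u,v)$ is at zero. In the coordinates $t=a-b$, $p=ab-1$ the reduced function of $8f$ is $3+t^4/3+6(p+t^2/3)^2$. $\square$

## 3. Nullity of the Hessian

Although the Hessian at a minimizer can be singular, its null space must be small. The proof shows that the 2-norm and a multiple of the 4-norm are comparable on the null space. Subspaces with this property are known to have dimension $O(\sqrt n)$ [6], and we include a direct argument for this step.

**Theorem 3.1.** *Let $A$ be symmetric with unit diagonal. Let $x$ be a local minimizer of (1.1) with $|x_i|<1$ for all $i$ and with at least two nonzero entries. Then the nullity $\nu$ of $\nabla^2f(x)$ satisfies*
$$\nu\le(3+\sqrt8)(3+\sqrt{8n})<17\sqrt n+18.$$

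*Proof.* Write $Q(x)=x^T\widehat Ax$ and $F=N-2Q$. Stationarity gives $\nabla N(x)=2\nabla Q(x)$, and hence $Q(x)=N(x)>0$. For $x'$ near $x$, the vector $(Q(x')/N(x'))^{1/2}x'$ is also near $x$, and $F$ takes the value $-Q(x')^2/N(x')$ there. Therefore
$$Q(x')^2\le N(x)N(x').\tag{3.1}$$

Let $z\neq0$ be a null vector of the Hessian and write $N(x+sz)=\sum_{j=0}^4n_js^j$. By homogeneity,
$$\nabla^2F(x)x=3\nabla N(x)-2\nabla Q(x)=2\nabla N(x),$$
so $n_1=0$. The first two derivatives of $F(x+sz)$ vanish at $s=0$, and by minimality so does the third. Hence $n_3=0$ and $Q(x+sz)=n_0+n_2s^2/2$. Now (3.1) gives $n_2^2\le4n_0n_4$, where
$$n_0=N(x),\qquad n_4=N(z),\qquad n_2=2\|x\|^2\|z\|^2+4(x^Tz)^2-6\sum_ix_i^2z_i^2.$$
With $p=x\circ x/\|x\|^2$ and $q=z\circ z/\|z\|^2$ it follows that
$$1-3p^Tq\le\big((1-\|p\|^2)(1-\|q\|^2)\big)^{1/2}\le1-\tfrac12(\|p\|^2+\|q\|^2),$$
and so
$$\|q-3p\|\le\sqrt8\,\|p\|.\tag{3.2}$$

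Assume $\nu>0$. Let $P$ be the orthogonal projector onto the null space and $\pi$ its diagonal. Averaging (3.2) over an orthonormal basis of the null space gives $\|\pi/\nu-3p\|\le\sqrt8\|p\|$, whence
$$\|\pi\|\ge(3-\sqrt8)\nu\|p\|.$$
If $\pi_i>0$, the choice $z=Pe_i$ has $q_i=\pi_i$. Thus $\pi_i\le3p_i+\sqrt8\|p\|$ for every $i$, and
$$\|\pi\|\le(3+\sqrt{8n})\|p\|.$$
Comparing the two bounds completes the proof. $\square$

## 4. A matrix with many flat directions

In this section $r\ge64$ is a power of 2 and $n=4r(r+2)$. We choose the spectrum of a matrix so that a constant vector is only just a minimizer. This device is familiar from the degenerate Sobolev inequalities studied by Frank [7]. The eigenvectors come from a spherical design, obtained by a known construction from dual BCH codes (see König [11]). For $x\in\mathbb R^n$ we write $\langle x\rangle=n^{-1}\sum_i x_i$, and products inside $\langle\cdot\rangle$ are entrywise.

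**Lemma 4.1.** *There is $V\in\mathbb R^{n\times r}$ whose rows $v_i^T$ occur in identical pairs and satisfy $\|v_i\|^2=r$, such that for every $w=Vu$,*
$$\langle w\rangle=\langle w^3\rangle=0,\qquad\langle w^2\rangle=\|u\|^2,\qquad\langle w^4\rangle=\kappa\|u\|^4,\qquad\kappa=\frac{3r}{r+2}.\tag{4.1}$$

*Proof.* Index the columns by $\xi\in\mathbb F_r$. Take two copies of each of the $2r^2$ rows with entries $(-1)^{\operatorname{Tr}(a\xi+b\xi^3)+c}$, where $a,b\in\mathbb F_r$ and $c\in\mathbb F_2$. Add four copies of each row $\pm\sqrt r\,e_\xi^T$.

Odd moments vanish by symmetry. Over the sign rows, a product of two distinct columns sums to zero because $\xi_1+\xi_2\ne0$. So does a product of four distinct columns, because $\sum\xi_j=0$ implies
$$\sum\xi_j^3=(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)\ne0.$$
Hence $\sum_i w_i^2=(4r^2+8r)\|u\|^2$ and
$$\sum_iw_i^4=4r^2\Big(3\|u\|^4-2\sum_\xi u_\xi^4\Big)+8r^2\sum_\xi u_\xi^4=12r^2\|u\|^4.\qquad\square$$

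The matrices $P_1=ee^T/n$, $P_2=VV^T/n$, and $P_3=I-P_1-P_2$ are mutually orthogonal projectors with constant diagonals. Define
$$B=(n-1)P_1+(n-3)P_2-\beta P_3,\qquad\beta=\frac{n-1+r(n-3)}{n-r-1}.$$
Then $r+1<\beta<r+2$, and $B$ has zero trace and hence zero diagonal. By (1.3), $e$ is a stationary point of $F_B$ with
$$H:=\tfrac14\nabla^2F_B(e)=2(n-1)P_1+hP_3,\qquad h=n-3+\beta.\tag{4.2}$$
The null space of $H$ is the range of $V$.

**Lemma 4.2.** *The only global minimizers of $F_B$ on $\mathbb R^n$ are $\pm e$.*

*Proof.* We have $F_B(te)=n(n-1)(t^4-2t^2)$, and $F_B(x)\ge0$ if $Q:=x^TBx\le0$. So suppose that $Q>0$ and that $x$ is not a multiple of $e$. It suffices to prove
$$Q^2<n(n-1)N(x),\tag{4.3}$$
since then $F_B(x)>Q^2/(n(n-1))-2Q\ge-n(n-1)$.

Suppose first that some entry, say $x_1$, satisfies $|x_1|\ge\|x'\|$, where $x'$ contains the other entries. Each row of $B$ has squared norm at most
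$$(r+1)n+\beta^2\le(r+2)n\le n^2/256.$$
Hence
$$Q\le\tfrac n8|x_1|\|x'\|+n\|x'\|^2\le\tfrac98n|x_1|\|x'\|.$$
Since $N(x)\ge2x_1^2\|x'\|^2$, we get $Q^2\le\frac{81}{128}n^2N(x)$, which implies (4.3).

Otherwise, scale $x$ so that $\langle x^2\rangle=1$. Then $x_i^2<n/2$ for all $i$. Write $x=te+w+y$ with $w=Vu$ and $y=P_3x$, and put $\omega=\|u\|^2$ and $\mu=\langle y^2\rangle$. Thus $t^2+\omega+\mu=1$ and $(\omega,\mu)\ne0$. With $\Delta=2\omega+(n-1+\beta)\mu$ we have $Q=n(n-1-\Delta)$ and $N(x)=n(n-\langle x^4\rangle)$, so (4.3) is equivalent to
$$\langle x^4\rangle-1<2\Delta-\frac{\Delta^2}{n-1}.\tag{4.4}$$
Because $\Delta<n-1$ and $\omega\le1$, we have $\Delta^2\le4\omega^2+(n+1)(\Delta-2\omega)$. The right side of (4.4) is therefore at least
$$4\omega-\frac{4\omega^2}{n-1}+(n-3)\mu.\tag{4.5}$$

To bound the left side, put $p=te+w$ and use
$$\langle x^4\rangle=\langle p^4\rangle+4\langle p^3y\rangle+\langle(3p^2+2px+x^2)y^2\rangle.$$
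By (4.1) and $t^2\le1-\omega$,
$$\langle p^4\rangle=t^4+6t^2\omega+\kappa\omega^2\le1+4\omega-2\omega^2.$$
Since $y$ is orthogonal to $e$ and $w$, and $|3t+w_i|\le\sqrt{r+9}$,
$$4\langle p^3y\rangle=4\langle(3te+w)w^2y\rangle\le4\omega\sqrt{3(r+9)\mu}\le\omega^2+12(r+9)\mu\le\omega^2+0.06n\mu.$$
Finally, $p_i^2\le r+1\le n/256$, so $3p_i^2+2p_ix_i+x_i^2\le0.61n$. Altogether,
$$\langle x^4\rangle-1\le4\omega-\omega^2+0.67n\mu,$$
which is strictly less than (4.5). $\square$

Let $\mathcal E$ be the space of symmetric matrices with zero diagonal. For $E\in\mathcal E$ set
$$A(E)=I+\sigma^2(B+E),\qquad\sigma=(2\beta)^{-1/2}.\tag{4.6}$$
The corresponding objective function satisfies $f(\sigma x)=\text{const}+\sigma^4F_{B+E}(x)$. The matrix $A(0)=\frac12I+\sigma^2(B+\beta I)$ is a correlation matrix with smallest eigenvalue $1/2$. In fact it has exact $(r+1)$ factor structure.

Other dimensions are handled by padding. Replacing $A$ by $\operatorname{diag}(A,I)$ changes the objective function to
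$$f(x)+2\|x\|^2\|x'\|^2+N(x'),\tag{4.7}$$
where $x'$ contains the new variables. If the global minimizers were $\pm\bar x\ne0$, they become $\pm(\bar x,0)$. The nullity is unchanged and, by the splitting lemma, so is the order. Given any dimension $n\ge16896$, we take the largest power of two $r$ with $4r(r+2)\le n$. Then $r\geq 64$ and
$$n<16r(r+1).\tag{4.8}$$
Thus Lemma 4.2 and (4.2) show that Theorem 3.1 is sharp up to a constant factor.

**Corollary 4.3.** *For every $n\ge16896$ there is a positive definite $n\times n$ correlation matrix for which (1.1) has exactly two global minimizers. They satisfy the hypotheses of Theorem 3.1, and the Hessian at each has nullity greater than $\sqrt n/4-1$.*

We return to $n=4r(r+2)$ and examine perturbations of $B$. By (4.2) and the splitting lemma,
$$g(u,E)=\min_{y\in Y}F_{B+E}(e+Vu+y)\tag{4.9}$$
is analytic near $(0,0)$, where $Y$ is a small ball in the orthogonal complement of the range of $V$. Let $\mathcal P$ be the space of polynomials in $u\in\mathbb R^r$ of degree at most 4 with zero constant term. Let $J(E)\in\mathcal P$ be the degree 4 Taylor polynomial of $g(u,E)-g(0,E)$ at $u=0$.

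Although $E$ changes only the quadratic part of $F_{B+E}$, it controls all of $J(E)$.

**Theorem 4.4.** *We have $J(0)=\gamma\|u\|^4$ with $\gamma>0$, and the derivative of $J:\mathcal E\to\mathcal P$ at $0$ is surjective. Hence $J$ has an analytic right inverse near $\gamma\|u\|^4$ that maps $\gamma\|u\|^4$ to $0$.*

*Proof.* Let $x(u)=e+w+y(u)$, with $w=Vu$, attain the minimum in (4.9) for $E=0$. We have
$$F_B(e+z)-F_B(e)=2z^THz+4(e^Tz)\|z\|^2-4\sum_iz_i^3+N(z).$$
Since $HV=0$, it follows that $y(u)=O(\|u\|^2)$. By (4.1) and polarization, $w\circ w=\|u\|^2e+q$ with $q=P_3q$ and $\|q\|^2=n(\kappa-1)\|u\|^4$. For $z=w+y$ with $y=O(\|u\|^2)$, the expression above is
$$2y^THy+4(n-3)\|u\|^2e^Ty-12q^Ty+n(n-\kappa)\|u\|^4+O(\|u\|^5).$$
The stationarity condition in $y$ gives
$$y(u)=-\frac{n-3}{2(n-1)}\|u\|^2e+\frac3hq+O(\|u\|^3).\tag{4.10}$$
Substitution yields $J(0)=\gamma\|u\|^4$ with
$$\gamma=n\Big(5-\kappa-\frac4{n-1}-\frac{18(\kappa-1)}h\Big)>0.$$

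The derivative of $g(u,\cdot)$ at $0$ in the direction $E$ is $-2x(u)^TEx(u)$. So the range of the derivative of $J$ contains the truncation to degrees 1 through 4 of every product $x_i(u)x_j(u)$ with $i\ne j$. If $v_i=v_{i'}$, interchanging $i$ and $i'$ preserves the minimization problem, so $x_i(u)=x_{i'}(u)$ by uniqueness. Since the rows of $V$ occur in pairs, the squares $x_i(u)^2$ are available too. The range therefore contains the truncation of any product of two linear functionals of $x(u)$.

Among these functionals are $e^Tx(u)/n=1+O(\|u\|^2)$ and the components of $V^Tx(u)/n=u$. For a symmetric $T$ with zero trace, put $\tau_i=v_i^TTv_i$. Polarizing (4.1) gives
$$\tau^Te=0,\qquad V^T\tau=0,\qquad\tau^T(w\circ w)=\tfrac23n\kappa\,u^TTu.$$
Hence by (4.10),
$$\tau^Tx(u)=\frac{2n\kappa}h\,u^TTu+O(\|u\|^3).$$
We thus have functionals with lowest order terms $1$, $u_i$, $u_iu_j$, and $u_i^2-u_j^2$, for $i\ne j$.

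Products of two such terms span all monomials of degrees 1 through 4. Every monomial with all exponents at most 2 is itself such a product. For distinct $i,j,k$ the others are obtained from
$$\begin{aligned}u_i^3&=u_i(u_i^2-u_j^2)+u_iu_j^2,\qquad u_i^3u_j=u_iu_j(u_i^2-u_k^2)+u_iu_ju_k^2,\\u_i^4&=(u_i^2-u_j^2)(u_i^2-u_k^2)+u_i^2u_j^2+u_i^2u_k^2-u_j^2u_k^2.\end{aligned}$$
Working downward from degree 4 removes the higher order terms and proves surjectivity. The last assertion follows from the implicit function theorem. $\square$

## 5. Minimizers of high order

Sums of squares of chained equations give polynomials with very flat minimizers; see, for example, Kollár [10]. Such a polynomial cannot simply be inserted into Theorem 4.4, because the terms of $g$ of degree five and higher could destroy its flatness. We therefore use a chain along which the monomials of degree at most four supply every power of the flat variable that must be canceled. In the language of singularity theory, they form a versal unfolding [1].

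**Theorem 5.1.** *For every $n\ge16896$ there is an $n\times n$ correlation matrix $A$ with $\lambda_{\min}(A)\ge1/4$ such that*

(a) *problem (1.1) has exactly two global minimizers $\pm\bar x$, where $\bar x$ has at least three nonzero entries and $|\bar x_i|<1/2$ for all $i$;*

(b) *$\|\bar x\|^2$ is the largest eigenvalue of $\widehat A+\operatorname{diag}(\bar x_i^2)$ and is simple;*

(c) *$\bar x$ has order $d\ge2^{-17}n^2$.*

*Proof.* We take $n=4r(r+2)$ and obtain $d=a^4$, where $a=r/4$. The general case follows by padding, since (4.8) gives $r^4/256\ge2^{-17}n^2$.

*Step 1: localization.* Choose the ball $Y$, a radius $\rho>0$, and then a neighborhood $\mathcal N$ of $0$ in $\mathcal E$ so small that (4.9) is analytic and
$$|g(u,E)-g(0,E)-J(E)(u)|\le\tfrac\gamma4\|u\|^4\qquad(\|u\|\le\rho,\ E\in\mathcal N).\tag{5.1}$$
We also require the points $\sigma(e+Vu+y)$ with $\|u\|\le\rho$ and $y\in Y$ to have entries in $(0,1/2)$.

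By Lemma 4.2 and compactness of the box, the global minimizers of (1.1) for $A(E)$ tend to $\pm\sigma e$ as $E\to0$. After shrinking $\mathcal N$, they therefore correspond, up to sign, exactly to the minimizers of $g(\cdot,E)$ on $\|u\|\le\rho$.

Shrinking $\mathcal N$ again ensures $\lambda_{\min}(A(E))\ge1/4$ and (b). Indeed, $\|\bar x\|^2$ is an eigenvalue by (1.3), and as $E\to0$ it tends to $\sigma^2n$, the simple largest eigenvalue of $\sigma^2(B+I)$.

By Theorem 4.4 there are an open ball $\mathcal B\subset\mathcal P$ about $\gamma\|u\|^4$ and an analytic map $R:\mathcal B\to\mathcal N$ with $J(R(p))=p$.

*Step 2: a model polynomial.* Label the $r=4a$ components of $u$ by the elements of
$$S=\{ba^i:1\le b<a,\ 0\le i\le2\}\cup\{ba^3:1\le b\le a+3\}.$$
Write each $\ell\in S$ with $\ell>2$ as $\ell=\ell'+\ell''$ with $\ell',\ell''\in S$, as follows. If $\ell\le a$, take $\ell'=2$. Otherwise let $\ell'$ be the largest of $a,a^2,a^3$ that is less than $\ell$. When $\ell$ is even, both parts are even. Put
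$$t=u_1,\qquad z_2=u_2-\|u\|^2,\qquad z_\ell=u_\ell-u_{\ell'}u_{\ell''}\quad(\ell>2).$$
The Jacobian of $u\mapsto(t,z)$ at $0$ is the identity, so these are local coordinates. On the curve $z=0$ we have $u_2=t^2+O(t^3)$ and then, by induction,
$$u_\ell=t^\ell+O(t^{\ell+1}),\qquad\ell\in S.\tag{5.2}$$

Each $j$ with $1\le j<d$ has a base $a$ expansion $j=\sum_{i=0}^3b_ia^i$. Let $M_j\in\mathcal P$ be the product of the variables $u_{b_ia^i}$ over the nonzero digits. By (5.2),
$$M_j=t^j+O(t^{j+1})\quad\text{on }z=0.\tag{5.3}$$

Let $m=d/2$, an even element of $S$, and define
$$p_{\zeta,\theta}(u)=\gamma z_2^2+\eta\sum_{\ell>2}z_\ell^2+\zeta u_m^2+\sum_{j=1}^{d-1}\theta_jM_j.$$
Here $\eta>0$ is fixed so small that the quartic part of $p_{\zeta,0}$, namely $\gamma\|u\|^4+\eta\sum_{\ell>2} u_{\ell'}^2u_{\ell''}^2$, lies in $\mathcal B$.

For $\zeta>0$ the polynomial $p_{\zeta,0}$ is positive on $\mathbb R^r\setminus\{0\}$. Indeed, at a zero we have $u_\ell=u_2^{\ell/2}$ for every even $\ell$. Then $u_m=0$ forces $u_2=0$, and $z_2=0$ forces $u=0$.

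*Step 3: cancellation.* The expression $\delta^4p_{\zeta,\theta}(u/\delta)$ is a polynomial in all its arguments, and it lies in $\mathcal B$ for small $(\zeta,\theta,\delta)$. Let $E$ be its image under $R$, and set
$$G(u;\zeta,\theta,\delta)=\delta^{-4}\big(g(\delta u,E)-g(0,E)\big).$$
Since $g(\cdot,E)-g(0,E)-J(E)$ vanishes to order five, $G$ extends analytically to $\delta=0$, where it equals $p_{\zeta,\theta}$.

Apply the splitting lemma at the origin to minimize $G$ over $z$. The reduced function has an expansion
$$\psi(t;\zeta,\theta,\delta)=\sum_{j\ge0}c_j(\zeta,\theta,\delta)t^j.$$
For $(\zeta,\theta,\delta)=0$ the minimizer is $z=0$, so $\partial\psi/\partial\theta_j$ is the restriction of $M_j$ to that curve. By (5.3), the matrix $(\partial c_i/\partial\theta_j)_{i,j=1}^{d-1}$ is unit triangular there. Fix $\zeta>0$ so small that this matrix is still nonsingular at $(\zeta,0,0)$.

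Near the origin, (5.2) gives $|t|^m\le K(|u_m|+\|z\|)$ for some $K$. Hence $p_{\zeta,0}$ is at least a positive multiple of $t^d$, while on $z=0$ it is $O(t^d)$. It follows that at $(\zeta,0,0)$,
$$c_1=\dots=c_{d-1}=0,\qquad c_d>0.$$
The implicit function theorem provides an analytic $\theta(\delta)$, with $\theta(0)=0$, for which $c_1,\dots,c_{d-1}$ remain zero. With this choice,
$$\psi=c_0+t^d\chi(t,\delta),\qquad\chi(0,0)>0,\tag{5.4}$$
where $\chi$ is analytic. There is consequently an open neighborhood $U$ of $u=0$, independent of $\delta$, on which $G$ has a unique minimizer for all small $\delta$. It is the point with $t=0$ supplied by the splitting lemma.

*Step 4: global minimality.* Choose $K_0$ so that $p_{\zeta,\theta}(u)\ge\frac\gamma2\|u\|^4$ for $\|u\|\ge K_0$ and all small $\theta$. By (5.1), $G>0$ for $K_0\le\|u\|\le\rho/\delta$. On the compact set $\{\|u\|\le K_0\}\setminus U$, the function $G$ converges uniformly to the positive function $p_{\zeta,0}$ as $\delta\to0$.

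Since $G$ vanishes at $u=0$, for small $\delta>0$ its minimizer in $U$ is its only minimizer on $\|u\|\le\rho/\delta$. Fix such a $\delta$ and take $A=A(E)$. Step 1 gives (a) and (b). The two applications of the splitting lemma, together with (5.4) and a rescaling of $t$, give the normal form (1.2). $\square$

The smallest case has $n=16896$ and $d=65536$. The proof shows that, for $n=4r(r+2)$, such matrices exist arbitrarily close to the factor matrix $A(0)$.

In our examples the coefficients $c_1,\dots,c_{d-1}$ have linearly independent gradients as functions of the entries of $A$. This forces $d-1\le n(n-1)/2$, so quadratic growth is the most that a construction with this independence property can achieve.

## 6. Sensitivity and numerical methods

We first give a limitation that does not depend on the algorithm.

**Theorem 6.1.** *Let $A$, $\bar x$, and $d$ be as in Theorem 5.1. There are a symmetric $Z$ with zero diagonal and $\|Z\|_F=1$, and a constant $c>0$, such that for all sufficiently small $\epsilon>0$ every solution $x_\epsilon$ of (1.1) for the correlation matrix $A+\epsilon Z$ satisfies*
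$$\|C(x_\epsilon)-C(\bar x)\|_F\ge c\,\epsilon^{1/(d-1)}.$$

*Proof.* Let $x(t)$ be the curve $y=0$ in (1.2). As $\bar x$ has three nonzero entries, the equations $\bar x_iz_j+\bar x_jz_i=0$, $i\ne j$, imply $z=0$. So the derivative of $C(x(t))$ at $t=0$ is nonzero, and we let $Z$ be its normalization. The perturbed objective function satisfies
$$f_\epsilon(x)-f_\epsilon(\bar x)=f(x)-f(\bar x)-2\epsilon\operatorname{trace}\big(Z(C(x)-C(\bar x))\big).$$
At $x(t)$, for small $t>0$, this is at most $t^d-c'\epsilon t$ with $c'>0$. Its minimum is therefore at most $-2c\,\epsilon^{d/(d-1)}$ for some $c>0$. At $x_\epsilon$ it is at least $-2\epsilon\|C(x_\epsilon)-C(\bar x)\|_F$. $\square$

On the same curve $\|\nabla f\|=O(|t|^{d-1})$. Hence, for small tol, the stopping test of [3, eq. (6.1)] accepts points whose distance from $\bar x$ is a multiple of $\mathrm{tol}^{1/(d-1)}$.

Now consider iterations that, while the iterates $x_0,\dots,x_j$ stay in a fixed neighborhood of $\bar x$, satisfy
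$$\|x_{j+1}-x_j\|\le c_1\|\nabla f(x_j)\|,\tag{6.1}$$
$$f(x_{j+1})\le\max_{0\le i\le\min(j,M-1)}f(x_{j-i})-c_2\|\nabla f(x_j)\|^2,\tag{6.2}$$
for constants $c_1,c_2>0$ and $M\ge1$. These conditions cover three methods of [3, sect. 5]:

- the spectral projected gradient method (SPGM), with the usual safeguards of [2];
- the alternating directions method (AD), where one iteration is a sweep;
- the principal factors method (PFM), where the sign of each iterate is chosen to make it closest to the previous one.

**Lemma 6.2.** *For the matrix (2.1) and the matrices of Theorem 5.1, SPGM, AD, and PFM satisfy (6.1) and (6.2) near the global minimizer $\bar x$.*

*Proof.* In SPGM the spectral step length lies in a fixed compact subinterval of $(0,\infty)$. Since $\bar x$ is interior, the projection is inactive near $\bar x$, and the step is $-\alpha_j\nabla f(x_j)$ with $\alpha_j$ bounded above. The backtracking factors are bounded below and $\nabla f$ is locally Lipschitz, so $\alpha_j$ is also bounded away from zero. The nonmonotone acceptance test then gives (6.2).

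For AD, $f$ is quadratic in each coordinate. The second derivative in coordinate $i$ is $4\sum_{q\ne i}x_q^2$, which lies between positive constants near $\bar x$. Each correction is $-\partial_if/\partial_i^2f$, evaluated after the preceding corrections. Induction over the coordinates shows that $\|x_{j+1}-x_j\|$ and $\|\nabla f(x_j)\|$ are bounded by constant multiples of each other. The sweep reduces $f$ by at least a constant multiple of $\|x_{j+1}-x_j\|^2$.

For PFM, the successor of $x$ minimizes
$$m_x(z)=\|\widehat A+\operatorname{diag}(x_i^2)-zz^T\|_F^2.$$
We have $m_x\ge f$, $m_x(x)=f(x)$, and $\nabla m_x(x)=\nabla f(x)$. Property (b) of Theorem 5.1, which also holds for (2.1), implies that $m_{\bar x}$ has exactly the minimizers $\pm\bar x$, with positive definite Hessian. So for $x$ near $\bar x$, both $x$ and its successor lie in a ball on which $m_x$ is uniformly strongly convex with Lipschitz gradient. These two properties give (6.1) and (6.2), respectively. $\square$

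**Theorem 6.3.** *Let $\bar x$ be an interior local minimizer of order $d\ge4$, and consider an iteration satisfying (6.1) and (6.2). There is a nonempty open set, with $\bar x$ on its boundary, such that for each $x_0$ in this set $x_j\to\bar x$ and, for some $c=c(x_0)>0$,*
$$\|x_j-\bar x\|\ge c\,j^{-2/(d-2)},\qquad j\ge1.$$

*Proof.* Write $\phi=f-f(\bar x)$ and $\rho=\|x-\bar x\|$, with a subscript $j$ denoting evaluation at $x_j$. Let $\Phi_j$ be the maximum of $\phi$ over the iterates appearing on the right of (6.2). By (1.2), $\bar x$ is the only stationary point in a small closed ball about it, and there is $K$ such that on this ball
$$\|\nabla f\|^2\le K\phi,\qquad\rho^d\le K\phi,\qquad\phi\le K(\|\nabla f\|^2+\rho^d).\tag{6.3}$$
By (6.1) and Taylor's theorem we may increase $K$ so that also
$$\phi_{j+1}\le K(\|\nabla f(x_j)\|^2+\rho_j^d).$$
Combining this with (6.2) to eliminate the gradient gives
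$$\phi_{j+1}\le\lambda\Phi_j+(1-\lambda)K\rho_j^d,\qquad\lambda=\frac K{K+c_2}<1.\tag{6.4}$$

Take $x_0$ in the open set $\{0<\rho<\epsilon,\ \phi<2K\rho^d\}$. By (6.3) this set contains the points of the curve $y=0$ with small $t\ne0$, because $\|\nabla f\|^2=O(\rho^{2d-2})$ there.

We claim that, if $\epsilon$ is small enough, all iterates stay in the ball and satisfy $\phi_j<2K\rho_j^d$. Suppose this holds up to index $j$. For $i\le j$, (6.2) gives $\phi_i\le\phi_0$, so $\rho_i=O(\epsilon)$ by (6.3). Also
$$\|x_{i+1}-x_i\|\le L\rho_i^{d/2},\qquad L=\sqrt2\,c_1K.\tag{6.5}$$
As $d\ge4$, it follows that $\rho_{i+1}/\rho_i=1+O(\epsilon)$, and $x_{j+1}$ is in the ball. Since $\Phi_j$ involves at most $M$ iterates, (6.4) now gives
$$\phi_{j+1}\le(1+\lambda)K(1+O(\epsilon))\rho_{j+1}^d<2K\rho_{j+1}^d.$$
The implied constants do not depend on $j$, so the claim follows.

With $\alpha=(d-2)/2$, (6.5) gives $\rho_{j+1}\ge\rho_j(1-L\rho_j^\alpha)$. Hence $\rho_{j+1}^{-\alpha}\le\rho_j^{-\alpha}+L'$ for a constant $L'$, and summation proves the lower bound.

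Finally, $\Phi_j$ is nonincreasing. If its limit were positive, the claim and the bound on $\rho_{j+1}/\rho_j$ would keep $\rho_j$, and hence $\|\nabla f(x_j)\|$, bounded away from zero. By (6.2), $\Phi_j$ would then fall by a fixed amount every $M$ steps, which is impossible. Thus $\phi_j\to0$, and $x_j\to\bar x$ by (6.3). $\square$

Lemma 6.2 and Theorem 6.3 show that the r-linear convergence of SPGM stated in [3] requires an additional hypothesis, even for $n=4$. They also show that if one of the three methods has error $O(j^{-\alpha_n})$ for all $n\times n$ correlation matrices and all runs converging to an isolated interior global minimizer, then $\alpha_n=O(n^{-2})$.

## 7. Conclusions

The nonsingularity of the Hessian at exact one factor fits extends to inexact fits only in a weakened form. At an interior local minimizer with at least two nonzero loadings the Hessian has rank $n-O(\sqrt n)$, and the order of this deficiency cannot be reduced. A single singular direction can be flat to order proportional to $n^2$, even when $A$ is positive definite, the nearest matrix is unique, and no constraint is active. No Hölder exponent for the solution, and no algebraic convergence rate for SPGM, AD, or PFM, therefore holds independently of the dimension.

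These are worst case statements. The matrices of Theorem 5.1 are specially chosen through the implicit function theorem, and we have not shown that the default starting vector of [3] lies in the set from which convergence is slow. For $n\ge16896$ the largest possible order lies between $2^{-17}n^2$ and $3^n+1$, and its exact growth remains open.

## References

[1] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps, Volume I*, Birkhäuser, Boston, 1985.

[2] E. G. Birgin, J. M. Martínez, and M. Raydan, *Nonmonotone spectral projected gradient methods on convex sets*, SIAM J. Optim., 10 (2000), pp. 1196–1211.

[3] R. Borsdorf, N. J. Higham, and M. Raydan, *Computing a nearest correlation matrix with factor structure*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2603–2622.

[4] M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant, and D. Windisch, *Singular learning theory for factor analysis*, arXiv:2511.15419, 2025.

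[5] M. Espig and A. Khachatryan, *Convergence of alternating least squares optimisation for rank-one approximation to high order tensors*, arXiv:1503.05431, 2015.

[6] T. Figiel, J. Lindenstrauss, and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[7] R. L. Frank, *Degenerate stability of some Sobolev inequalities*, Ann. Inst. H. Poincaré C Anal. Non Linéaire, 39 (2022), pp. 1459–1484.

[8] J. Gwoździewicz, *The Łojasiewicz exponent of an analytic function at an isolated zero*, Comment. Math. Helv., 74 (1999), pp. 364–375.

[9] C. Josz and W. Ouyang, *Computing Kurdyka–Łojasiewicz exponents via composition and symmetry*, arXiv:2602.22553, 2026.

[10] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[11] H. König, *Isometric imbeddings of Euclidean spaces into finite dimensional $l_p$-spaces*, Banach Center Publ., 34 (1995), pp. 79–87.

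[12] L. Tunçel, S. A. Vavasis, and J. Xu, *Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices*, arXiv:2209.05678, 2022.
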